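\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{In Quadratic Cheap Talk with a Small Bias, When Does Public Fact-Finding Benefit the Receiver?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order in the bias, always (at least weakly), if and only if the bias never turns from upward to downward as the state rises. The setting is the Crawford--Sobel game on $[0,1]$ with quadratic losses, a $C^1$ bias $\eps\beta(\theta)$, and receiver-optimal equilibria. ``Always'' means for every positive $C^1$ prior density and every public experiment with likelihood densities, however irregular, both held fixed as $\eps\to0$. The first-order gain is at least an explicit weighted integral of Hellinger-type divergences between pairs of states, with equality when the likelihoods are positive and $C^1$. In particular, with a constant bias, each informative experiment strictly benefits both players once the bias is small enough. Fact-finding can hurt if the prior density is merely continuous, if the state is two-dimensional, or if the experiment is chosen after the bias.
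\end{abstract}

\noindent\textbf{Keywords:} Cheap Talk, Value of Information, Small Bias, Quantization\\
\textbf{JEL Classifications:} C72; D82; D83

\section{Introduction}
\epigraph{Every little helps.}{English proverb}

Our subject is a decision maker who can gather public evidence before she consults a biased expert. The evidence informs her, but it also changes what the expert can credibly say. Should she gather it?

Whitmeyer (2020) \cite{whit} posed this question for finite games, as the question of whether the receiver's best equilibrium payoff is convex in the prior. For cheap talk, he proved convexity with two states or two actions and gave a counterexample with three of each. This suggests that nothing general can be hoped for in the standard model of advice, that of Crawford and Sobel (1982) \cite{cs}, which has a continuum of both.

We show that a general result returns when the conflict of interest is small. Let the state lie in $[0,1]$, let losses be quadratic, and let the prior density $f$ be positive and $C^1$. Suppose first that the bias is a constant $\eps>0$. After a public experiment with likelihoods $\pi(y|\theta)$, the receiver's expected loss in her best equilibria is at most
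\begin{equation}\label{intro}
\frac{2\eps}{3}\iint_{x<\theta}f(x)^{2/3}f(\theta)^{1/3}H(x,\theta)\,dx\,d\theta+o(\eps),
\end{equation}
where
\[H(x,\theta)=\int\pi(y|x)^{2/3}\pi(y|\theta)^{1/3}\,d\nu(y).\]
Without the experiment, her loss equals \eqref{intro} with $H\equiv1$. By H\"older's inequality, $H<1$ whenever the signal has different distributions in the two states. So \emph{every informative experiment strictly helps once $\eps$ is small enough}. How small depends on the prior and on the experiment. The likelihoods need not be monotone or even continuous.

For a state-dependent bias $\eps\beta(\theta)$ we find the exact boundary. The first-order value of information is nonnegative, for all such priors and all experiments, if and only if there are no states $x<\theta$ with $\beta(x)>0>\beta(\theta)$. The condition admits an expert who always wants more, one who always wants less, and one who overreacts to the state. It excludes one who pulls toward the middle. Against that expert, arbitrarily weak experiments can do first-order harm. The same conclusions hold for the sender's own payoff, about which Whitmeyer asks at the end of his paper.

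Why does convexity return? When the bias is upward, credibility at a state $x$ requires coarser talk in all higher states. The loss therefore splits into a sum over \emph{pairs} of states, and each pair contributes a weighted geometric mean of its two densities. Such a mean is concave. When the bias turns from upward to downward, some pairs enter with a negative sign. The loss also becomes a maximum of several expressions, and so has convex kinks.

The main difficulty is that posteriors can be arbitrary densities. The usual small-bias analysis replaces the equilibrium recursion by a differential equation, and for irregular densities that approximation is false (Lemma \ref{rough}). We show that it survives as an upper bound for every density. The proof obtains equilibria from a quantization problem whose weights are designed so that its minimizers deter exaggeration.

After a review of the literature, Section \ref{model} sets out the model. Section \ref{pos} contains the positive result, Theorem \ref{main1}, and Section \ref{neg} the converse and counterexamples, Theorem \ref{main2}. Section \ref{conc} concludes.

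\subsection{Related Work}

The question and the two-stage timing are those of Whitmeyer (2020) \cite{whit}. Chen (2012) \cite{chen} shows that better public information can hurt a receiver by making the sender say less. Moreno de Barreda (2024) \cite{mdb} finds a similar effect when the receiver's information is private. Jain and Roy (2026) \cite{jr} design public information in the uniform-quadratic model. Their signal concerns an independent variable that shifts the bias, while ours concerns the state that the sender knows.

Spector (2000) \cite{spector} and Agastya, Bag, and Chakraborty (2015) \cite{abc} study convergence to full revelation as the bias vanishes. The closest paper on small biases is Dilm\'e (2022) \cite{dilme}, which approximates equilibrium behavior to first order, allowing a non-uniform prior and a state-dependent bias. Lemma \ref{smooth} is an approximation of that kind. We claim no priority for it and prove it only to have it in the form we need. To our knowledge, the bound for arbitrary densities, the formula for the value of an experiment, and the characterization of its sign are new.

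Several tools are borrowed. Monotone iteration of best responses is used by Gordon (2010) \cite{gordon} and Chen and Gordon (2015) \cite{cg}. We take the word ``outward'' from the former, though we give it our own definition. Goltsman, H\"orner, Pavlov, and Squintani (2009) \cite{ghps} bound payoffs by combining the sender's envelope condition with the receiver's obedience, as our lower bounds do. The exponent $1/3$ comes from high-resolution quantization (Zador 1982 \cite{zador}; Bucklew and Wise 1982 \cite{bw}). Our local analysis of quantizers is in the spirit of Bouchitt\'e, Jimenez, and Rajesh (2002) \cite{bjr}.

\section{The Model}\label{model}

A sender (he) knows the state $\theta\in[0,1]$, which has prior density $f$. A receiver (she) chooses an action $a\in[0,1]$. Her loss is $(a-\theta)^2$ and his is $(a-z(\theta))^2$, where
\[z(\theta)=\theta+\eps\beta(\theta).\]
The function $\beta$ is $C^1$ and not identically zero. We take $\eps>0$ with $\eps\max|\beta'|<1$, so that $z$ is strictly increasing.

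\textbf{Stage 1 (Fact-Finding):} Both players see the outcome $y$ of an experiment $\zeta$. An \emph{experiment} is a jointly measurable family of densities $\pi(y|\theta)$ with respect to a $\sigma$-finite measure $\nu$. All experiments with finitely or countably many outcomes are of this form.

\textbf{Stage 2 (Cheap Talk):} Given the posterior density $g$, the sender sends a costless message from $[0,1]$ and the receiver acts. As usual, we identify an equilibrium with its outcome. This is a joint law of $(\theta,a)$, with $\theta\sim g$, such that
\begin{enumerate}
\item[(E1)] $\E[\theta\mid a]=a$; and
\item[(E2)] almost surely, $a$ is a point closest to $z(\theta)$ in the support $K$ of the law of $a$.
\end{enumerate}
Only countably many types have two closest points, so we may write $a=a(\theta)$.

Let $L_\eps(g)$ be the receiver's least equilibrium loss. Both conditions are preserved under weak limits. Indeed, (E1) says that $\E[(\theta-a)h(a)]=0$ for continuous $h$. Condition (E2) is a weak inequality between pairs of points in the support, and each point in the support of a limit is a limit of points in the supports. Hence the least loss is attained. Also, $L_\eps$ is lower semicontinuous on $L^1$, and therefore measurable. We assume that a receiver-optimal equilibrium is played at each posterior, with any measurable selection.

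Extend $L_\eps$ to nonnegative integrable functions by $L_\eps(cg)=cL_\eps(g)$. The \emph{value of the experiment} is
\[V_\eps(f,\zeta)=L_\eps(f)-\int L_\eps\big(f\,\pi(y|\cdot)\big)\,d\nu(y).\]

\begin{definition}
A density is \emph{smooth} if it is strictly positive and $C^1$. An experiment is \emph{smooth} if $\pi(y|\cdot)$ is strictly positive and $C^1$ for $\nu$-almost every $y$.
\end{definition}

\begin{definition}
The bias is \emph{outward} if there are no $x<\theta$ with $\beta(x)>0>\beta(\theta)$. Equivalently, there is a \emph{pivot} $\theta^*\in[0,1]$ with $\beta\le0$ on $[0,\theta^*)$ and $\beta\ge0$ on $(\theta^*,1]$.
\end{definition}

A bias of constant sign is outward, with its pivot at an endpoint.

\section{When Information Has Nonnegative First-Order Value}\label{pos}

This section proves the following theorem, in which $H$ is as in the Introduction.

\begin{theorem}\label{main1}
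Let the bias be outward with pivot $\theta^*$, let $f$ be smooth, and let $\zeta$ be any experiment. Define
\[W(\theta)=\frac23f(\theta)^{1/3}\int_{\theta^*}^{\theta}\beta(x)f(x)^{2/3}\big(1-H(x,\theta)\big)\,dx\ \ge0.\]
\begin{enumerate}
\item We have $\liminf_{\eps\to0}V_\eps(f,\zeta)/\eps\ge\int_0^1W$.
\item If $\beta\neq0$ almost everywhere, then $\int_0^1W>0$ unless the law of the signal is almost everywhere constant on each side of $\theta^*$.
\item If $\zeta$ is smooth, then $V_\eps(f,\zeta)/\eps\to\int_0^1W$. Moreover, for every interval $T$ of states, the experiment lowers $\E[(a-\theta)^2\mathbf 1_{\theta\in T}]$ by $\eps\int_TW+o(\eps)$.
\end{enumerate}
The same statements hold for the sender's loss.
\end{theorem}

For example, take a uniform prior, $\beta\equiv1$, and a signal equal to the state plus normal noise with variance $\sigma^2$. Then $H(x,\theta)=e^{-(\theta-x)^2/(9\sigma^2)}$. To first order, the loss falls from $\eps/3$ to $\frac{2\eps}{3}\int_0^1(1-u)e^{-u^2/(9\sigma^2)}du$.

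For an integrable $g\ge0$, put
\[B_g(\theta)=\int_0^\theta\beta g^{2/3},\qquad\Lambda(g)=\frac23\int_0^1g^{1/3}\,\big(B_g-\min B_g\big).\]
The functional $\Lambda$ is homogeneous of degree one. If the bias is outward, then $B_g$ is minimized at $\theta^*$ for every $g$, so
\begin{equation}\label{pairs}
\Lambda(g)=\frac23\int_0^1\!\int_{\theta^*}^\theta\beta(x)g(x)^{2/3}g(\theta)^{1/3}\,dx\,d\theta.
\end{equation}
We start with smooth densities. Here the bias need not be outward.

\begin{lemma}\label{smooth}
If $f$ is smooth, then $L_\eps(f)/\eps\to\Lambda(f)$. In receiver-optimal equilibria, the measures $\eps^{-1}(a(\theta)-\theta)^2f\,d\theta$ converge weakly to $\frac23f^{1/3}(B_f-\min B_f)\,d\theta$.
\end{lemma}
\begin{proof}
See Appendix \ref{smoothproof}.
\end{proof}

We now turn to arbitrary densities. The next three lemmas concern the game on $J=[\theta^*,1]$, where $\theta^*<1$ and $\beta\ge0$ on $J$. Let $g$ be any density on $J$, with distribution function $G$. Write $F_\eps(g)$ for the infimum of the loss over equilibria with finitely many actions.

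Consider a partition $\theta^*=t_0<\dots<t_N=1$ whose cells have positive probability and conditional means $a_1<\dots<a_N$. Call it \emph{upward compatible} if no type prefers the action of a higher cell:
\[z(t_i)\le\tfrac12(a_i+a_{i+1})\qquad(1\le i<N).\]
Our first observation is that the downward incentive constraints can be ignored.

\begin{lemma}\label{relax}
The loss of any upward compatible partition is at least $F_\eps(g)$.
\end{lemma}
\begin{proof}
Let $m_i=(a_i+a_{i+1})/2$. Since $z(t_i)\le m_i\le z(m_i)$, there is $t_i'\in[t_i,m_i]$ with $z(t_i')=m_i$. Move each cutoff to $t_i'$. The new cell $i$ contains $[a_i,t_i]$, so it has positive probability.

The types in $(t_i,t_i')$ move from $a_{i+1}$ to $a_i$, and they are closer to $a_i$. The loss therefore weakly falls. It weakly falls again when the actions are replaced by the new conditional means. These are weakly higher than the old ones, so the new partition is upward compatible.

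Repeat. The cutoffs and actions increase to limits that satisfy $z(t_i)=(a_i+a_{i+1})/2$ and $\int_{t_{i-1}}^{t_i}(\theta-a_i)g=0$. After null cells are discarded, this is an equilibrium, and its loss is no greater than that of the original partition.
\end{proof}

Next, upward compatible partitions can be found by minimization. Fix weights $0<s_1<\dots<s_N$ and continuous functions $c_1\ge\dots\ge c_N$ on $J$. Minimize
\begin{equation}\label{weighted}
\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\Big[\frac{(\theta-a_i)^2}{s_i}+c_i(\theta)\Big]g(\theta)\,d\theta
\end{equation}
over $\theta^*=t_0\le\dots\le t_N=1$ and $a_i\in J$. Call a minimizer \emph{normal} if each $t_i$ with $i<N$ is the smallest point of $J$ with its value of $G$. A minimizer exists by compactness, and it can be made normal by changing the cells on sets of probability zero.

\begin{lemma}\label{deter}
Suppose that a normal minimizer satisfies
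\begin{equation}\label{product}
\big(c_i(t_i)-c_{i+1}(t_i)\big)(s_{i+1}-s_i)\ge4\eps^2\beta(t_i)^2\qquad(1\le i<N).
\end{equation}
Then its cells of positive probability, with the last extended to $1$, form an upward compatible partition.
\end{lemma}
\begin{proof}
On each such cell, the minimizing action is the conditional mean. Let $i<k$ be consecutive cells of positive probability. By normality, $t_i=\dots=t_{k-1}=:t$, and every left neighborhood of $t$ has positive probability. Moving these cutoffs slightly to the left cannot lower \eqref{weighted}. By continuity, the bracket of cell $k$ is therefore at least that of cell $i$ at $t$.

Put $d=t-a_i$ and $d'=a_k-t$, both nonnegative. By \eqref{product}, the monotonicity of the $c_j$ and $s_j$, and the Cauchy--Schwarz inequality,
\[\frac{d'^2}{s_k}\ge\frac{d^2}{s_i}+c_i(t)-c_k(t)\ge\frac{d^2}{s_i}+\frac{(2\eps\beta(t))^2}{s_k-s_i}\ge\frac{(d+2\eps\beta(t))^2}{s_k}.\]
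Thus $d'\ge d+2\eps\beta(t)$, which says that $z(t)\le(a_i+a_k)/2$.
\end{proof}

No regularity of $g$ has been used. It remains to choose the weights well.

\begin{lemma}\label{bound}
Let $b=\eps\max_{[0,1]}|\beta|$. For every density $g$ on $J$,
\[F_\eps(g)\le(\sqrt{2b}+2b)^2\quad\text{and}\quad\limsup_{\eps\to0}\frac{F_\eps(g)}{\eps}\le\frac23\int_Jg(\theta)^{1/3}\Big(\int_{\theta^*}^\theta\beta g^{2/3}\Big)d\theta.\]
\end{lemma}
\begin{proof}
For the first bound, take $s_i=i$, $c_i=-4b^2i$, and $N=\lceil(2b)^{-1/2}\rceil$. Then \eqref{product} holds. Consecutive cells of lengths $4bi$, truncated at $1$, cover $J$. With midpoint actions they make every bracket in \eqref{weighted} nonpositive, so the minimum is nonpositive. Each bracket is at least $(\theta-a_i)^2/N-4b^2N$. The loss of a minimizer is therefore at most $4b^2N^2\le(\sqrt{2b}+2b)^2$. Apply Lemmas \ref{deter} and \ref{relax}.

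The second bound needs weights adapted to $g$. It is proved in Appendix \ref{boundproof}.
\end{proof}

By reflection, the same bounds hold to the left of the pivot. The two sides can be joined at no cost.

\begin{lemma}\label{glue}
If the bias is outward, then every density $g$ on $[0,1]$ satisfies $L_\eps(g)\le(\sqrt{2b}+2b)^2$ and $\limsup_{\eps\to0}L_\eps(g)/\eps\le\Lambda(g)$.
\end{lemma}
\begin{proof}
See Appendix \ref{glueproof}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Write $g_y=f\,\pi(y|\cdot)$. By Lemma \ref{glue}, for $\eps\le1$ the ratio $L_\eps(g_y)/\eps$ is at most a constant times $\int g_y$, which is $\nu$-integrable. The reverse Fatou lemma, Lemma \ref{glue}, \eqref{pairs}, and Tonelli's theorem give
\begin{align*}
\limsup_{\eps\to0}\int\frac{L_\eps(g_y)}{\eps}\,d\nu&\le\int\Lambda(g_y)\,d\nu\\
&=\frac23\int_0^1\!\int_{\theta^*}^\theta\beta(x)f(x)^{2/3}f(\theta)^{1/3}H(x,\theta)\,dx\,d\theta.
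\end{align*}
The right side equals $\Lambda(f)-\int W$, and $L_\eps(f)/\eps\to\Lambda(f)$ by Lemma \ref{smooth}. This proves part 1.

By H\"older's inequality, $H(x,\theta)\le1$, with equality exactly when the signal has the same law at $x$ and at $\theta$. So $W\ge0$. If $\int W=0$ and $\beta\ne0$ almost everywhere, the laws agree for almost every pair of states on the same side of $\theta^*$. Part 2 follows from Fubini's theorem.

For part 3, apply Lemma \ref{smooth} to $f$ and to each posterior, and use dominated convergence.

Finally, at any posterior and on any set of states, the two players' expected losses differ by at most $2b\,\E|a-\theta|+b^2$. By Lemma \ref{glue} this is $O(\eps^{3/2})$, uniformly in the posterior.
\end{proof}

Since $(p,q)\mapsto p^{2/3}q^{1/3}$ is concave and homogeneous, garbling an experiment weakly raises $H$. Among smooth experiments, the first-order value is thus monotone in the order of Blackwell (1953) \cite{black}, on every interval of states.

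\section{When Information Can Have Negative Value}\label{neg}

Part 1 of the next theorem is the converse of Theorem \ref{main1}. The other parts concern the smoothness of the prior, the order of the quantifiers, and the dimension of the state.

\begin{theorem}\label{main2}
A binary experiment $\zeta$ can hurt the receiver in each of the following cases.
\begin{enumerate}
\item For every bias that is not outward, there are smooth $f$ and $\zeta$ with $\lim V_\eps(f,\zeta)/\eps<0$.
\item For $\beta\equiv1$, there are a positive continuous $f$ and a $\zeta$ with $\limsup V_\eps(f,\zeta)/\eps<0$.
\item For $\beta\equiv1$, uniform $f$, and each $\eps<1/4$ not of the form $1/(2n(n-1))$ with $n$ an integer, there is a smooth $\zeta$ with $V_\eps(f,\zeta)<0$.
\item For a uniform state on $[0,1]^2$ and the constant bias $(\eps,0)$, there is a smooth $\zeta$ with $\limsup V_\eps(f,\zeta)/\eps<0$.
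\end{enumerate}
\end{theorem}

The four lemmas below prove the four parts in order. For a function $h$ with $|h|<1$, let $\zeta[h]$ be the binary experiment with likelihoods $(1\pm h)/2$.

\begin{lemma}\label{inward}
If the bias is not outward, there are a smooth $f$ and a $C^1$ function $\varphi$ such that $\lim_{\eps\to0}V_\eps(f,\zeta[\eta\varphi])/\eps<0$ for all small $\eta>0$.
\end{lemma}
\begin{proof}
Choose $0<x_1<x_2<1$ with $\beta(x_1)>0>\beta(x_2)$, and put
\[\Delta(f)=\min_{[0,x_1]}B_f-\min_{[x_1,1]}B_f.\]
A $C^1$ bump supported just to the left of $x_1$ has $\Delta<0$. One supported near $x_2$ has $\Delta>0$. Since $\Delta$ is continuous in the uniform norm, these signs persist when a little of the uniform density is mixed in. Some convex combination $f$ of the two resulting smooth densities has $\Delta(f)=0$. As $B_f'(x_1)>0$, the point $x_1$ does not minimize $B_f$. So $B_f$ has global minimizers $x<x_1<x'$.

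Define $\Lambda_x(g)=\frac23\int g^{1/3}(B_g-B_g(x))$, and define $\Lambda_{x'}$ likewise. Both are at most $\Lambda$, with equality at $f$. Their difference is
\[\Lambda_x(g)-\Lambda_{x'}(g)=\frac23\Big(\int_0^1g^{1/3}\Big)\Big(\int_x^{x'}\beta g^{2/3}\Big),\]
and the last factor vanishes at $g=f$. Let $\varphi\ge0$ be a nonzero $C^1$ function supported in $(x,x')\cap\{\beta>0\}$. By Lemma \ref{smooth}, the loss after $\zeta[\eta\varphi]$, divided by $\eps$, converges to
\begin{align*}
\tfrac12\Lambda(f+\eta\varphi f)+\tfrac12\Lambda(f-\eta\varphi f)&\ge\tfrac12\Lambda_x(f+\eta\varphi f)+\tfrac12\Lambda_{x'}(f-\eta\varphi f)\\
&=\Lambda(f)+\frac{2\eta}{9}\Big(\int_0^1f^{1/3}\Big)\Big(\int_x^{x'}\beta\varphi f^{2/3}\Big)+O(\eta^2).
\end{align*}
This exceeds $\Lambda(f)$ for small $\eta>0$.
\end{proof}

The simplest case is a uniform prior with $\beta(\theta)=\frac12-\theta$, where $x=0$ and $x'=1$. The computation then applies, possibly after a change of sign, to any $C^1$ function $\varphi$ that is correlated with the state. For each such $\varphi$, a sufficiently weak test $\zeta[\eta\varphi]$ hurts when the bias is small.

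\begin{lemma}\label{rough}
Let $\beta\equiv1$ and $f(\theta)=1-\sum_{j\ge1}10^{-j}\sin(2\pi100^j\theta)$. Then $L_\eps(f)=O(\eps^{4/3})$, while some binary experiment raises the loss to at least $(8/27+o(1))\eps$.
\end{lemma}
\begin{proof}
The density $f$ is continuous and takes values in $[8/9,10/9]$. Divide $[0,1]$ into cells of length $w=100^{-k}$, and let $C$ be a cell with midpoint $m$. Consider $\int_C(\theta-m)f$. The term $j=k$ contributes $10^{-k}w^2/(2\pi)$, and each term $j>k$ contributes a positive amount. The terms $j<k$ contribute, in absolute value, at most
\[\sum_{j<k}10^{-j}\cdot2\pi100^j\cdot\frac{w^3}{12}\le\frac{\pi}{54}10^{-k}w^2.\]
Now $1/(2\pi)-\pi/54>1/10$, and $C$ has probability at most $10w/9$. So the mean of every cell exceeds its midpoint by at least $0.09\cdot10^{-3k}$. The partition is upward compatible whenever $\eps$ is at most this number. Taking the largest such $k$, Lemma \ref{relax} gives $L_\eps(f)\le w^2=O(\eps^{4/3})$.

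Let one signal have likelihood $8/(9f(\theta))$. It occurs with probability $8/9$ and makes the posterior uniform. The loss at that posterior is $(1/3+o(1))\eps$, by Lemma \ref{smooth}.
\end{proof}

\begin{lemma}\label{fixed}
In the setting of part 3, there are $C^1$ functions $h$, arbitrarily close to zero, for which $\zeta[h]$ hurts the receiver.
\end{lemma}
\begin{proof}
Adding mass around the mean of the top cell leaves the equilibrium unchanged, but makes it less sensitive to other perturbations. As a result, the Hessian of the loss is indefinite. Appendix \ref{fixedproof} gives the computation.
\end{proof}

In part 4, states and actions lie in the square, losses are squared Euclidean distances, and $z(\theta)=\theta+(\eps,0)$. Equilibrium is still defined by (E1) and (E2).

\begin{lemma}\label{plane}
In the setting of part 4, there is a $C^1$ function $\varphi$ with $\limsup_{\eps\to0}V_\eps(f,\zeta[\eta\varphi])/\eps<0$ for all small $\eta>0$.
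\end{lemma}
\begin{proof}
The experiment makes the disputed and undisputed coordinates dependent, which creates a spillover like that of Levy and Razin (2007) \cite{lr}. Appendix \ref{planeproof} bounds the resulting loss from below in every equilibrium.
\end{proof}

\section{Conclusion}\label{conc}

In one-dimensional quadratic cheap talk with a smooth prior, the sign pattern of a small bias determines whether public information is always safe to acquire, to first order. When it is, the value of a smooth experiment depends only on how well it separates pairs of states, as measured by $H$.

We have not treated other loss functions or privately observed signals. Nor have we given a rate of convergence. By part 3 of Theorem \ref{main2}, no threshold for the bias works for all experiments at once. It would be useful to know what fraction of the loss an experiment tailored to the bias can add.

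\appendix
\section{Proofs}

\subsection{Lemma \ref{smooth} Proof}\label{smoothproof}

Write $B=B_f$, and let $\min B$ denote its minimum over $[0,1]$.

\textbf{Upper bound.} Extend $f$ and $\beta$ to $C^1$ functions on $[0,2]$, with $f>0$. Fix $C'>C>-\min B$ and let $c\in[C,C']$. Then $c+B$ is bounded away from zero on a neighborhood of $[0,1]$ in $[0,2]$. Set $t_0=0$ and $t_1=f(0)^{-1/3}\sqrt{8\eps c}$. Let $w_i=t_i-t_{i-1}$, and let $a_i$ be the conditional mean of cell $i$. Define $t_{i+1}$ recursively by
\[a_i+a_{i+1}=2z(t_i).\]
The means of $[t,t+w]$ and $[t-w,t]$ are $t\pm w/2+w^2f'(t)/(12f(t))+o(w^2)$, uniformly in $t$. The first is continuous in $(t,w)$ and strictly increasing in $w$. So, while $w_i/\sqrt\eps$ stays in a fixed compact subset of $(0,\infty)$, the next cutoff is uniquely defined, is continuous in $c$, and satisfies
\[w_{i+1}=w_i+4\eps\beta(t_i)-\frac{f'(t_i)}{3f(t_i)}w_i^2+o(\eps).\]
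For $Y_i=f(t_i)^{2/3}w_i^2/(8\eps)$, the terms in $f'$ cancel, which leaves
\[Y_{i+1}-Y_i=B(t_{i+1})-B(t_i)+o(\sqrt\eps).\]
Only $O(\eps^{-1/2})$ steps of this size fit in $[0,1]$. By induction, $Y_i=c+B(t_i)+o(1)$ up to the first cutoff beyond $1$, uniformly in $i$ and $c$. This estimate keeps $w_i/\sqrt\eps$ in a fixed compact set, which closes the induction.

The number of cutoffs in $[0,1]$ is therefore
\[(1+o(1))(8\eps)^{-1/2}\int_0^1f^{1/3}(c+B)^{-1/2}.\]
For small $\eps$, it differs at $c=C$ and $c=C'$. It would be locally constant in $c$ if no cutoff ever equaled $1$. So some $c\in[C,C']$ gives $t_N=1$ for some $N$. The resulting partition is an equilibrium, with loss
\[(1+o(1))\sum_i\frac{f(t_i)w_i^3}{12}=\frac{2\eps}3\int_0^1f^{1/3}(c+B)+o(\eps).\]
Letting $C'\downarrow-\min B$ gives $\limsup L_\eps(f)/\eps\le\Lambda(f)$.

\textbf{Lower bound.} Take receiver-optimal equilibria, whose loss we now know is $O(\eps)$. Put $e(\theta)=a(\theta)-\theta$ and $U(\theta)=\operatorname{dist}(z(\theta),K)^2=(e-\eps\beta)^2$. The function $\sqrt U$ is $2$-Lipschitz and $\int U=O(\eps)$, so $\sup|e|\to0$. Almost everywhere, $U'=-2(e-\eps\beta)(1+\eps\beta')$. Since $\int|e|=O(\sqrt\eps)$, we have, with errors measured in $L^1$,
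\[U=e^2+o(\eps),\qquad U'=-2e+2\eps\beta+o(\eps).\]

Let $\chi$ be continuous with $\int_0^1\chi=0$, and put $\xi(\theta)=f(\theta)^{-1/3}\int_0^\theta\chi$. This function is $C^1$ and vanishes at both endpoints. By (E1),
\[0=\int f\,e\,\xi(a(\theta))=\int f\xi e+\int f\xi'e^2+o(\eps).\]
Integrating by parts and using this identity,
\[-\int(f\xi)'e^2=\int f\xi U'+o(\eps)=2\int f\xi'e^2+2\eps\int f\xi\beta+o(\eps).\]
Now $(f\xi)'+2f\xi'=3f^{2/3}\chi$ and $\int f\xi\beta=-\int\chi B$. Hence
\[\int\chi\Big(\frac{f^{2/3}e^2}{\eps}-\frac23B\Big)\to0.\]
The measures $\eps^{-1}f^{2/3}e^2\,d\theta$ have bounded mass. Since $\chi$ was arbitrary, each of their weak limit points has the form $\frac23(B+c)\,d\theta$ for a constant $c$. Nonnegativity gives $c\ge-\min B$. Along the corresponding subsequence, $L_\eps(f)/\eps\to\frac23\int f^{1/3}(B+c)$, so the upper bound forces $c=-\min B$. Both claims follow. \qed

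\subsection{Lemma \ref{bound} Proof}\label{boundproof}

We prove the second bound.

\textbf{Step 1: The weights.} Fix $\delta>0$ and put $\gamma=\beta+\delta$. Fix a continuous $R:[0,1]\to(0,\infty)$, to be chosen in Step 5, and put $r=R\circ G$. Define
\begin{equation}\label{qvi}
q(\theta)=\delta^{3/4}+\frac34\int_{\theta^*}^\theta\frac{\gamma^2g}{r},\qquad v(\theta)=\int_{\theta^*}^\theta\Big(\frac gq\Big)^{1/3},\qquad I(\theta)=\delta+\int_{\theta^*}^\theta rv'.
\end{equation}
The functions $v$ and $G$ are constant on the same intervals. So $r=\rho\circ v$ for a continuous $\rho>0$ on $[0,v(1)]$, which we extend continuously as a constant to the right. Let $S(u)=(\delta+\int_0^u\rho)^{1/2}$. Then $S$ is $C^1$, Lipschitz, and strictly increasing, with
\[2SS'=\rho,\qquad S(v(\theta))^2=I(\theta).\]
Define labels $u_i$ and weights $s_i$ by
\[u_1=0,\qquad s_i=S(u_i),\qquad u_{i+1}=u_i+\sqrt{8\eps s_i}.\]
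Given $N$, weakly increasing cutoffs, and actions, let $\alpha_\eps$ be the measure that places mass $u_{i+1}-u_i$ at $t_i$ for each $1\le i<N$. Let $\kappa_\eps$ be the measure with density $(\theta-a_i)^2g(\theta)/(\eps s_i)$ on cell $i$. Minimize
\[\Phi_\eps=\kappa_\eps(J)+\frac43\int q\,d\alpha_\eps\]
over $N$, the cutoffs, and the actions. For fixed $\eps$, the cost of each cutoff is bounded away from zero, so a minimizer exists.

For fixed $N$, substituting the definition of $q$ shows that $\eps\Phi_\eps$ equals \eqref{weighted} plus a constant, with
\[c_i(\theta)=\eps(u_N-u_i)\frac{\gamma(\theta)^2}{r(\theta)}.\]
These functions are continuous and decrease with $i$. We take the minimizer to be normal.

\textbf{Step 2: The minimum is asymptotically at most $\Phi^*=2\int g^{1/3}q^{2/3}$.} Let $n>0$ be continuous on $J$. Place cutoffs according to $\int_{\theta^*}^{t_i}n=u_{i+1}$ for as long as $u_{i+1}<\int_Jn$, and use midpoint actions. The mesh tends to zero. Every cell but the last has length $(1+o(1))\sqrt{8\eps s_i}/n(t_i)$, and the last has at most that length.

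The function equal to $(\theta-a_i)^2/(\eps s_i)$ on cell $i$ is thus uniformly bounded. Its average over each cell but the last is $2/(3n(t_i)^2)+o(1)$. It therefore converges to $2/(3n^2)$ in the weak$^*$ topology of $L^\infty$. As $g\in L^1$,
\[\limsup_{\eps\to0}\min\Phi_\eps\le\int_J\Big(\frac{2g}{3n^2}+\frac43qn\Big).\]
Approximate $v'+\eta$ in $L^1$ by continuous functions $n\ge\eta$, and then let $\eta\downarrow0$. The right side tends to $\Phi^*$.

\textbf{Step 3: The minimizers converge.} From now on, $\alpha_\eps$ and $\kappa_\eps$ refer to the minimizers. Their masses are bounded, by Step 2 and because $q\ge\delta^{3/4}$. In particular, the labels and weights in use are bounded. Let $(\alpha,\kappa)$ be a weak limit along a sequence $\eps\to0$. Let $\alpha'$ and $\kappa'$ be the densities of the absolutely continuous parts. We claim that
\begin{equation}\label{local}
\kappa'\alpha'^2\ge\tfrac23g\quad\text{almost everywhere.}
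\end{equation}

Fix an interior Lebesgue point $\theta$ of $g$, with $g(\theta)>0$, at which both measures have finite derivatives $\alpha'(\theta)$ and $\kappa'(\theta)$. Fix $\eta\in(0,1)$. Let $E$ be a short closed interval centered at $\theta$, and let $Z=E\cap\{g\ge(1-\eta)g(\theta)\}$. If $E$ is short enough, then $|Z|\ge(1-\eta)|E|$.

The labels of the cells that meet $E$ differ by at most $\alpha_\eps(E)$, and $\limsup\alpha_\eps(E)\le\alpha(E)=O(|E|)$. So if $E$ is short enough and $\eps$ is small, the weights of these cells lie in $[s,(1+\eta)s]$, where $s$ is the least of them. Their number $m$ satisfies $(m-1)\sqrt{8\eps s}\le\alpha_\eps(E)$, whence
\[8\eps sm^2\le(\alpha_\eps(E)+o(1))^2.\]
The points within distance $x$ of $m$ given actions have measure at most $2mx$. So the squared distance to the nearest of these actions has integral over $Z$ at least $\int_0^{|Z|}(u/2m)^2du=|Z|^3/(12m^2)$. Consequently,
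\[\kappa_\eps(E)\ge\frac{(1-\eta)^4}{1+\eta}\cdot\frac{g(\theta)|E|^3}{12\eps sm^2}.\]
As $E$ is closed, the last two displays give
\[\kappa(E)\alpha(E)^2\ge\frac{(1-\eta)^4}{1+\eta}\cdot\frac23g(\theta)|E|^3.\]
Divide by $|E|^3$, shrink $E$, and let $\eta\downarrow0$. This proves \eqref{local}.

By Step 2, the inequality of arithmetic and geometric means, and \eqref{local},
\begin{align*}
\Phi^*\ge\kappa(J)+\frac43\int q\,d\alpha&\ge\int\Big(\kappa'+\frac23q\alpha'+\frac23q\alpha'\Big)\\
&\ge3\int\Big(\frac49q^2\kappa'\alpha'^2\Big)^{1/3}\ge\Phi^*.
\end{align*}
Equality holds throughout. Hence neither measure has a singular part, and almost everywhere
\[\alpha'=(g/q)^{1/3}=v',\qquad\kappa'=\tfrac23g^{1/3}q^{2/3}.\]
The limit is unique, so the whole family converges. Since $\alpha$ has no atoms, the distribution functions of $\alpha_\eps$ converge uniformly to $v$. For $\theta\in[t_{i-1},t_i]$ we have $\alpha_\eps([\theta^*,\theta))\le u_i\le\alpha_\eps([\theta^*,\theta])$. Therefore
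\begin{equation}\label{labels}
\max_{i\le N}\ \max_{\theta\in[t_{i-1},t_i]}|u_i-v(\theta)|\to0.
\end{equation}

\textbf{Step 4: The minimizers deter exaggeration.} By the mean value theorem, for some $\tilde u_i\in[u_i,u_{i+1}]$,
\[\big(c_i(t_i)-c_{i+1}(t_i)\big)(s_{i+1}-s_i)=8\eps^2\gamma(t_i)^2\,\frac{S(u_i)S'(\tilde u_i)}{\rho(v(t_i))}.\]
By \eqref{labels} and $2SS'=\rho$, this equals $4\eps^2\gamma(t_i)^2(1+o(1))$, uniformly in $i$. Since $\gamma=\beta+\delta$, condition \eqref{product} holds for small $\eps$.

The unweighted loss of the minimizer is $\eps\sum_is_i\,\kappa_\eps([t_{i-1},t_i])$. By \eqref{labels}, $s_i$ is uniformly close to $\sqrt{I}$ on cell $i$. Lemmas \ref{deter} and \ref{relax} now give
\[\limsup_{\eps\to0}\frac{F_\eps(g)}\eps\le\int\sqrt I\,d\kappa=\frac23\int_JI^{1/2}q^{2/3}g^{1/3}=:\Psi(r).\]

\textbf{Step 5: The choice of $r$.} Put
\[I_*(\theta)=\delta+\int_{\theta^*}^\theta\gamma g^{2/3},\qquad r_*=\gamma g^{1/3}I_*^{1/4}.\]
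Use $r_*$ in \eqref{qvi}, with the integrands set to zero where $g=0$. This gives $q=I_*^{3/4}$ and $I=I_*$, so $\Psi(r_*)=\frac23\int g^{1/3}I_*$.

The function $r_*$ need not be of the form required in Step 1. It suffices to find functions $r_k$ of that form such that $g/r_k\to g/r_*$ and $g^{1/3}r_k\to g^{1/3}r_*$ in $L^1(\{g>0\})$. For then $q$ and $I$ converge uniformly, and $\Psi(r_k)\to\Psi(r_*)$.

Both targets are bounded by a multiple of $g^{2/3}$, so they are integrable. Let $r^M$ be $r_*$ truncated to $[1/M,M]$, where $M\ge1$. Since $r^M\le r_*+1$ and $1/r^M\le1/r_*+1$, dominated convergence gives both convergences for $r^M$ as $M\to\infty$.

Now fix $M$. Let $R^M$ be the composition of $r^M$ with the quantile function of $G$, so that $r^M=R^M\circ G$ almost everywhere on $\{g>0\}$. Choose continuous $R_k$ with values in $[1/M,M]$ that converge to $R^M$ almost everywhere. As $G(\theta)$ is uniformly distributed, $R_k\circ G\to r^M$ almost everywhere on $\{g>0\}$. Dominated convergence applies again, and a diagonal sequence has the required property.

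Thus $\limsup F_\eps(g)/\eps\le\frac23\int g^{1/3}I_*$. Let $\delta\downarrow0$. \qed

\subsection{Lemma \ref{glue} Proof}\label{glueproof}

Suppose that $J=[\theta^*,1]$ has positive probability, and let $g_+$ be the conditional density on it. We first find an equilibrium on $J$, with loss $F_\eps(g_+)$, in which almost no type strictly prefers the action $\theta^*$.

Take an equilibrium with actions $a_1<\dots<a_N$ and loss $\ell$. It is an upward compatible partition. Let
\[\Gamma=\E\Big[\big((a-z(\theta))^2-(\theta^*-z(\theta))^2\big)^+\Big].\]
If $\Gamma>0$, the types who strictly prefer $\theta^*$ form an interval $[\theta^*,\tau)$ of positive probability, with $\tau\le z(\tau)=(\theta^*+a_1)/2<a_1$. Split the first cell at $\tau$. Both pieces have positive probability, and their means are at least $\theta^*$ and $a_1$, respectively. The new partition is therefore upward compatible. The loss falls by at least
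\[\int_{\theta^*}^\tau(a_1-\theta^*)(a_1+\theta^*-2\theta)\,g_+\ge\int_{\theta^*}^\tau(a_1-\theta^*)(a_1+\theta^*-2z(\theta))\,g_+=\Gamma.\]
By Lemma \ref{relax}, $\Gamma\le\ell-F_\eps(g_+)$. Take a sequence of such equilibria with $\ell\to F_\eps(g_+)$. Any weak limit point is an equilibrium with loss $F_\eps(g_+)$ and $\Gamma=0$.

Every type in $J$ has $z(\theta)\ge\theta^*$, so he weakly prefers $\theta^*$ to all lower actions. In the limit equilibrium, almost no type in $J$ therefore gains from any action in $[0,\theta^*]$. Construct the corresponding equilibrium on $[0,\theta^*]$ by reflection. Mix the two outcomes with the probabilities of the two sides, omitting a side of probability zero. The mixture satisfies (E1) and (E2). Both bounds now follow from Lemma \ref{bound}, using \eqref{pairs} and homogeneity. \qed

\subsection{Lemma \ref{fixed} Proof}\label{fixedproof}

We use the following facts from \cite{cs}. With a constant bias $\eps$ and a smooth density, every equilibrium is an interval partition, and the number of cells is bounded in terms of $\eps$ alone. For the uniform density, an $n$-cell equilibrium has lengths $w_{i+1}=w_i+4\eps$ and exists exactly when $2n(n-1)\eps<1$. Its loss is strictly decreasing in $n$ over this range.

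Let $N\ge2$ be the largest such $n$. Let $t_i^0$ and $a_i^0$ be the cutoffs and actions of that equilibrium, and let $w$ be the length of its top cell. Choose $C^1$ functions $\varphi_1,\varphi_2$, supported in the interior of the top cell, with
\[\int\varphi_1=1,\quad\int(\theta-a_N^0)\varphi_1=0,\quad\int\varphi_2=0,\quad\int\theta\varphi_2=1.\]
Put $h=p\varphi_1+m\varphi_2$, with $(p,m)$ small.

Under $1+h$, a nearby $N$-cell equilibrium has a constant density on its lower cells. Hence $t_i=t_i^0+i\sigma$ for $i<N$ and some $\sigma$. The only remaining condition is $a_{N-1}+a_N=2t_{N-1}+2\eps$, where
\[a_N-a_N^0=\frac{(1-t_{N-1})(N-1)\sigma/2+m}{1-t_{N-1}+p}.\]
By the implicit function theorem, it has a locally unique $C^\infty$ solution $\sigma(p,m)$, with
\[\sigma(p,0)=0,\qquad\sigma_m(p,0)=\frac1{Nw/2+(N-1/2)p}.\]
Let $M(p,m)$ be the unnormalized loss of this equilibrium.

As $(p,m)\to0$, any limit of $n$-cell equilibria satisfies $w_{i+1}=w_i+4\eps$ with $w_1\ge0$. Since $\eps$ is not of the excluded form, $n\le N$. Those with $n<N$ have a strictly larger limiting loss. So $L_\eps(1+h)=M(p,m)$ near the origin.

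At $m=0$, the cutoffs and actions do not depend on $p$. Thus $M(p,0)$ is affine and $M_{pp}(0,0)=0$. At these points, the derivative of the loss in $t_i$ is
\[(t_i^0-a_i^0)^2-(a_{i+1}^0-t_i^0)^2=-2\eps(a_{i+1}^0-a_i^0),\]
and its derivatives in the actions vanish. Therefore
\[M_m(p,0)=\int(\theta-a_N^0)^2\varphi_2-2\eps\,\sigma_m(p,0)\sum_{i<N}i\,(a_{i+1}^0-a_i^0),\]
which gives $M_{pm}(0,0)>0$. The Hessian of $M$ at the origin has a negative determinant, and so has a positive eigenvalue. For small nonzero $(p,m)$ along its eigenvector, $\frac12M(p,m)+\frac12M(-p,-m)>M(0,0)$. The left side is the loss after $\zeta[h]$. \qed

\subsection{Lemma \ref{plane} Proof}\label{planeproof}

At the uniform prior, the sender can reveal $\theta_2$ and play the best one-dimensional equilibrium in $\theta_1$. The loss without the experiment is thus at most $(1/3+o(1))\eps$.

Let $g$ be positive and $C^1$ on the square. Let $\xi$ be a $C^1$ vector field whose outward normal component on the boundary is nonpositive. Suppose that the eigenvalues of
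\[Q=-\frac{\operatorname{div}(g\xi)}{g}\,\mathrm{Id}-D\xi-(D\xi)^\top\]
are everywhere at most $\lambda>0$. We claim that
\begin{equation}\label{dual}
\liminf_{\eps\to0}\frac{L_\eps(g)}\eps\ge\frac2\lambda\int g\xi_1.
\end{equation}
It suffices to consider a sequence of equilibria with loss $O(\eps)$. The closest point of $K$ to $z(\theta)$ is unique almost everywhere, so we can define $e$ and $U$ as in Appendix \ref{smoothproof}. As there, $\sup|e|\to0$ and $U=|e|^2+o(\eps)$ in $L^1$. Also $\nabla U=-2e+(2\eps,0)$ almost everywhere. The divergence theorem and (E1) give
\[-\int\operatorname{div}(g\xi)\,U\ge\int g\,\xi\cdot\nabla U=2\int g\,e^\top(D\xi)e+2\eps\int g\xi_1+o(\eps).\]
Hence $\int g\,e^\top Qe\ge2\eps\int g\xi_1+o(\eps)$, which proves \eqref{dual}.

Put $\phi=\pi(1-\theta_1)/\sqrt3$ and
\[\omega=\big(\cos(\pi\theta_2)\sin\phi,\ \sqrt3\sin(\pi\theta_2)\cos\phi\big),\qquad\xi^\tau=\Big(\frac{1-\theta_1}3,\,0\Big)+\tau\omega.\]
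Then $3\partial_1\omega_1+\partial_2\omega_2=0$ and $\partial_1\omega_2+\partial_2\omega_1=0$. Fix a small $\tau>0$. At $g=1$, both fields $\xi^{\pm\tau}$ have $Q_{11}=1$, $Q_{12}=0$, and $Q_{22}\le1/2$. Their outward normal component is negative on the side $\theta_1=0$ and zero on the other sides.

Let $\varphi=\partial_1(\theta_1\omega_1)$ and $g=1\pm\eta\varphi$. Keep the second component of $\xi^{\pm\tau}$. Redefine the first by solving $Q_{11}=1$ with $\xi_1(1,\theta_2)=0$, which is a linear ordinary differential equation in $\theta_1$. The new field differs from $\xi^{\pm\tau}$ by $O(\eta)$ in $C^1$. For small $\eta$ it satisfies the boundary condition. It also has $Q_{12}=O(\eta)$ and $Q_{22}\le2/3$, so we may take $\lambda=1+O(\eta^2)$.

Multiply $Q_{11}=1$ by $\frac23\theta_1g$ and integrate by parts. The boundary terms vanish, and we obtain
\[2\int g\xi_1=\frac23\int\theta_1g+\frac43\int g\,\partial_1(\theta_1\xi_1)=\frac23\int\theta_1g\pm\frac{4\eta}3\int\varphi\,\partial_1(\theta_1\xi_1^{\pm\tau})+O(\eta^2),\]
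where we used $\int\partial_1(\theta_1\xi_1)=0$. Average \eqref{dual} over the two signs. The loss after $\zeta[\eta\varphi]$, divided by $\eps$, has lower limit at least
\[\frac13+\frac43\eta\tau\int\varphi^2+O(\eta^2).\]
This exceeds $1/3$ for small $\eta>0$. \qed

\end{document}
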